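# Stability and Generalization without Mixing: A Variance Bound Suffices in Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured predictor can generalize from a few large examples when its loss is stable and the variables within an example are weakly dependent. Existing PAC-Bayes bounds of this kind rely on mixing or coupling conditions, which give every stable function Gaussian tails. We show that a bound on the variance of stable functions is enough. For any distribution, given $m$ examples of size $n$, selecting a posterior of complexity $K$ costs $\mathrm{O}\big(\kappa n^{-1/2}(\sqrt{K/m}+K/m)\big)$ beyond the worst-case deviation of one fixed hypothesis. Here $n\kappa^2/4$ is the largest variance of a function that is 1-Lipschitz in the Hamming distance. This rate is minimax optimal, and $\kappa=\mathrm{o}(\sqrt n)$ is necessary and sufficient for stability to guarantee generalization from one example. The proof constructs a single function whose subtraction gives every stable function an exponential upper tail. On some distributions, including the low-temperature Ising model, the new bound improves on the earlier ones by a power of $n$.

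**Keywords:** structured prediction, PAC-Bayes, generalization bounds, spread constant, dependent data

## 1. Introduction

In image segmentation or network labeling, the training set may consist of one large annotated example. Whether a model trained on it will work on the next example depends on two things: the sensitivity of the loss to individual variables, and the dependence among those variables.

London, Huang and Getoor (2016) made this precise. Suppose the loss has range $\alpha$ and changes by at most $\beta/n$ per altered variable, except on inputs of probability $\nu$ and hypotheses of posterior probability $\eta$. They proved that, with probability at least $1-\delta-m\nu$, for all $\beta\ge1$ and all such posteriors $\mathbb Q$, the expected loss $\overline L$ and empirical loss $\hat L$ satisfy

$$
\overline L(\mathbb Q)\le \hat L(\mathbb Q,\hat{\mathbf Z})+\alpha(\eta+\nu)+4\beta\|\boldsymbol\Gamma\|_\infty\sqrt{\frac{D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)+\ln(4\beta/\delta)}{2mn}}. \tag{1}
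$$

This is their Theorem 2. Their Theorem 1 is the version with $\beta$ fixed in advance, and has smaller constants. The matrix $\boldsymbol\Gamma$ records, in total variation, how much one variable can influence the later ones under the worst conditioning. They asked for weaker sufficient conditions on the dependence.

The role of $\boldsymbol\Gamma$ is to supply exponential moments, which are the usual price of a bound involving the KL divergence. A single hypothesis needs far less: its loss need only have small variance. Passing from one hypothesis to $N$ by Chebyshev's inequality, however, costs a factor $\sqrt N$, which is exponential in the KL divergence.

We show that this factor can be reduced to $\mathrm O(\ln N)$ when the variance bound holds for all stable functions. The reason is that the maximum of stable functions is stable. If many stable functions had heavy tails on different events, their maximum would have large variance. The heavy tails must therefore overlap, and one function can account for all of them. That function does not depend on the hypothesis, so its deviation is paid for only once.

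### 1.1 Related Work

Bounds that decrease with the size of an example were introduced by London et al. (2013) and developed into Equation 1. The closest later work is by Boll and Schnörr (2023), who replaced $\boldsymbol\Gamma$ with the Wasserstein dependency matrix of Kontorovich and Raginsky (2017) and allowed weighted metrics. Other concentration inequalities can be inserted into the same argument. These include inequalities based on couplings (Chazottes et al., 2007; Paulin, 2015), Dobrushin's condition (Paulin, 2014) and finitary codings (Chazottes et al., 2026). For general stable losses, the Gaussian inequalities in these works all amount to upper bounds on the *sub-Gaussian constant* of the distribution (Bobkov et al., 2006). We therefore compare our results with the exact value of that constant. The margin bounds of Cortes et al. (2016) and Mustafa et al. (2021) address a different issue, the complexity of the predictor, and converge as the number of examples grows.

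Several PAC-Bayes bounds use variances. That of Alquier and Guedj (2018) uses the $\chi^2$ divergence and so incurs the factor $\sqrt N$. The PAC-Bayes-Bernstein inequality (Seldin et al., 2012), applied across examples, has a term of order $\alpha K/m$ that does not decrease with $n$. The bound of Haddouche and Guedj (2023) contains the observed squared deviations of the losses. With one example, this is the square of the quantity to be bounded.

The largest variance of a Lipschitz function is the *spread constant* of Alon et al. (1998), who showed that it governs concentration in high powers of a fixed space. Milman (2009) proved that, under convexity assumptions, first-moment concentration implies exponential concentration. We have no such assumption, and obtain exponential tails only after a subtraction. Our construction is a functional counterpart of a known argument for graphs, in which deleting a maximal non-expanding set leaves a graph whose small sets expand (see Khukhro et al., 2021, Lemma 3.1).

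### 1.2 Our Contributions

Our main result, Theorem 1, keeps the stability assumptions of Equation 1 and needs only a variance coefficient, $\kappa\le\|\boldsymbol\Gamma\|_\infty$, to measure dependence. It implies Equation 1 with a smaller constant, and it removes the loss of $m\nu$ in confidence. Theorem 2 gives a version for moments of any order. To our knowledge, these are the first PAC-Bayes bounds with KL complexity that guarantee generalization from one example under a variance assumption alone.

Theorem 3 shows that the complexity term is minimax optimal, up to an absolute constant, jointly in $m$, $n$, $\kappa$ and the number of hypotheses. Corollary 2 gives a distribution on which Theorem 1 has rate $n^{-1/2}$, while bounds based on the sub-Gaussian constant cannot beat $n^{-1/4}$, whichever inputs they discard as bad.

### 1.3 Organization

Sections 2 and 3 fix the setting. Section 4 states the concentration results, and Section 5 turns them into generalization bounds and establishes optimality. Section 6 treats max-margin learning and Ising data, and Section 7 discusses limitations. The appendices contain the deferred proofs.

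## 2. Preliminaries

An example is a vector $\mathbf Z=(Z_i)_{i=1}^n$ of input-output pairs $Z_i=(X_i,Y_i)$ in a standard Borel space $\mathcal Z$. Its distribution, $\mathbb D$, is arbitrary. The training set $\hat{\mathbf Z}=(\mathbf Z^{(l)})_{l=1}^m$ consists of $m$ independent examples. For a hypothesis class $\mathcal H$ and a measurable loss $L:\mathcal H\times\mathcal Z^n\to\mathbb R_+$, let

$$
\overline L(h)\triangleq\mathbb E\,L(h,\mathbf Z),\qquad \hat L(h,\hat{\mathbf Z})\triangleq\frac1m\sum_{l=1}^mL(h,\mathbf Z^{(l)}).
$$

Their difference is the *generalization error*. Writing a posterior $\mathbb Q$ in place of $h$ means averaging over $h\sim\mathbb Q$. Given a prior $\mathbb P$ and $\delta\in(0,1)$, the *complexity* of $\mathbb Q$ is

$$
K\triangleq D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)+\ln\frac4\delta ,
$$

which we take to be finite. We use the change of measure inequality of Donsker and Varadhan (1975),

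$$
\mathbb E_{\mathbb Q}\varphi\le D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)+\ln\mathbb E_{\mathbb P}e^{\varphi}.
$$

Finally, $x_+\triangleq\max\{x,0\}$, and $D_{\mathrm H}(\mathbf z,\mathbf z')$ is the number of coordinates at which $\mathbf z$ and $\mathbf z'$ differ.

## 3. Stability

We adopt the stability notions of London et al. (2016). Fix a measurable set of bad inputs, $\mathcal B\subseteq\mathcal Z^n$, with $\nu\triangleq\mathbb D(\mathcal B)<1$. Let $\mathcal A$ be its complement, let $\mu\triangleq\mathbb D(\cdot\mid\mathcal A)$, and let $\hat\nu$ be the fraction of training examples in $\mathcal B$.

**Definition 1.** Let $b(h)$ be the least $b\ge0$ such that

$$
|L(h,\mathbf z)-L(h,\mathbf z')|\le \frac bn\,D_{\mathrm H}(\mathbf z,\mathbf z')\quad\text{for all }\mathbf z,\mathbf z'\in\mathcal A.
$$

We assume that $b(\cdot)$ is measurable. A posterior $\mathbb Q$ is *$(\beta/n,\mathcal B,\eta)$-locally stable* if $\mathbb Q\{b(h)>\beta\}\le\eta$. The loss is *$\alpha$-uniformly range-bounded* if $|L(h,\mathbf z)-L(h,\mathbf z')|\le\alpha$ for all $h\in\mathcal H$ and $\mathbf z,\mathbf z'\in\mathcal Z^n$.

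Let $\mathcal F$ be the set of measurable $f:\mathcal A\to\mathbb R$ with $|f(\mathbf z)-f(\mathbf z')|\le D_{\mathrm H}(\mathbf z,\mathbf z')$. We call its members *stable functions*. The set $\mathcal F$ is convex, and it is closed under negation, addition of constants, pointwise maxima and bounded increasing limits.

## 4. Statistical Tools

We first define our measures of dependence. We then show that a variance bound yields a moment-generating function bound, and give conditions under which the variance is small.

### 4.1 Quantifying Dependence

**Definition 2.** For $p\ge1$, let

$$
\sigma_p\triangleq\sup_{f\in\mathcal F}\big(\mathbb E_\mu|f-\mathbb E_\mu f|^p\big)^{1/p}.
$$

The *variance coefficient* is $\kappa\triangleq2\sigma_2/\sqrt n$. The *sub-Gaussian coefficient*, $\gamma$, is the least nonnegative number such that

$$
\mathbb E_\mu e^{\tau(f-\mathbb E_\mu f)}\le e^{\tau^2n\gamma^2/8}\quad\text{for all }f\in\mathcal F,\ \tau\in\mathbb R. \tag{2}
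$$

Proposition 1 of London et al. (2016) states that Equation 2 holds with $\|\boldsymbol\Gamma\|_\infty$ in place of $\gamma$, where $\boldsymbol\Gamma$ is their dependency matrix for $\mu$. Expanding Equation 2 at $\tau=0$ therefore gives

$$
\kappa\le\gamma\le\|\boldsymbol\Gamma\|_\infty .
$$

For a bounded measurable $\varphi:\mathcal A\to\mathbb R$, define the centered sample average

$$
S(\varphi)\triangleq\frac1{mn}\sum_{l:\,\mathbf Z^{(l)}\in\mathcal A}\big(\varphi(\mathbf Z^{(l)})-\mathbb E_\mu\varphi\big),
$$

which is linear in $\varphi$. Let $M\triangleq\mathbb E_\mu e^{\tau(\varphi-\mathbb E_\mu\varphi)}$. Jensen's inequality gives $M\ge1$, so

$$
\mathbb E\,e^{\tau mnS(\varphi)}=(\nu+(1-\nu)M)^m\le M^m. \tag{3}
$$

**Definition 3.** The *single-hypothesis deviation*, $\varepsilon(\delta)$, is the least $t\ge0$ such that $\Pr\{S(f)>t\}\le\delta$ for each $f\in\mathcal F$.

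The variance of $S(f)$ is at most $\kappa^2/(4mn)$. Chebyshev's inequality, and the Chernoff bound with Equations 2 and 3, give

$$
\varepsilon(\delta)\le\min\left\{\frac{\kappa}{2\sqrt{mn\delta}},\ \gamma\sqrt{\frac{\ln(1/\delta)}{2mn}}\right\}. \tag{4}
$$

### 4.2 A Moment-Generating Function Inequality from Variance Alone

Even when $\kappa$ is small, a stable function can have heavy tails. The next result removes all the heavy upper tails at once.

**Proposition 1.** *There is a function $g\in\mathcal F$, depending only on $\mathbb D$ and $\mathcal B$, such that, for every $f\in\mathcal F$, the variable $U\triangleq f-g-\mathbb E_\mu[f-g]$ satisfies*

$$
\mathbb E_\mu e^{\tau U}\le\exp\left(\frac{2\sigma_2^2\tau^2}{1-\frac54\sigma_2\tau}\right)\qquad\text{whenever }\tau\ge0\text{ and }\tfrac54\sigma_2\tau<1 .
$$

We call $g$ a *control variate*. There is an analogue for moments of every order.

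**Proposition 2.** *Suppose $\sigma_1>0$. There is a function $g\in\mathcal F$ such that, for every $f\in\mathcal F$ and every integer $p\ge1$, the variable $U\triangleq f-g-\mathbb E_\mu[f-g]$ satisfies*

$$
\mathbb E_\mu\exp\left(\frac{pU}{44\,\sigma_p}\right)\le e^{2p}.
$$

See Appendices A.2 and A.3 for the proofs. They apply to the 1-Lipschitz functions of any bounded metric, including the weighted metrics of Boll and Schnörr (2023).

### 4.3 Bounded Dependence Conditions

Unlike $\boldsymbol\Gamma$, the variance coefficient can be bounded by averages, with no supremum over conditioning events. Recall that a random vector is *associated* if any two coordinatewise nondecreasing functions of it have nonnegative covariance.

**Proposition 3.** *Let $\mathcal B=\emptyset$.*

*(a) Suppose $\mathbf Z$ is a function of independent variables $\xi_1,\dots,\xi_k$, and let $\mathbf Z^{[j]}$ be its value after $\xi_j$ is resampled. Then*

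$$
\kappa^2\le\frac2n\sum_{j=1}^k\mathbb E\big[D_{\mathrm H}(\mathbf Z,\mathbf Z^{[j]})^2\big].
$$

*(b) Suppose the labels $\mathbf Y\in\{\pm1\}^n$ are associated. Suppose that, given $\mathbf Y$, the $X_i$ are independent, and the law of $X_i$ depends only on $Y_i$. Then*

$$
\chi\le\kappa^2\le1+\chi,\qquad\text{where }\chi\triangleq\frac1n\sum_{i,j}\operatorname{Cov}(Y_i,Y_j).
$$

*(c) Suppose $\mathcal Z$ is finite and $\mathbb D$ factorizes over the cliques of a graph. Draw $\mathbf Z,\mathbf Z'$ independently, and let $C$ range over the connected components of $\{i:Z_i\ne Z_i'\}$. Then $\kappa^2\le\frac2n\,\mathbb E\sum_C|C|^2$.*

These estimates come from classical arguments: the Efron–Stein inequality, the covariance comparison of Newman (1980), and the cluster exchange of van den Berg (1993). Appendix A.4 gives the details. Their interest here is that they now suffice for PAC-Bayes bounds.

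## 5. PAC-Bayes Bounds

Our plan is to write the normalized generalization error of a hypothesis as $S(f_h-g)+S(g)$. The first term has an exponential tail, so change of measure applies to it. The second term is the same for all hypotheses. The following lemma carries out this plan, using the tail integration technique of McAllester (1999).

**Lemma 1.** *Fix a prior $\mathbb P$, a number $\delta\in(0,1)$ and an $\alpha$-uniformly range-bounded loss. Let $g\in\mathcal F$, and let $\rho:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing. Suppose that*

$$
\Pr\{S(f-g)>\rho(t)\}\le e^{-t}\quad\text{for all }f\in\mathcal F,\ t\ge0. \tag{5}
$$

*Then, with probability at least $1-\delta$, for all $\beta\ge0$, $\eta\in[0,1]$ and $(\beta/n,\mathcal B,\eta)$-locally stable $\mathbb Q$,*

$$
\overline L(\mathbb Q)-\hat L(\mathbb Q,\hat{\mathbf Z})\le\alpha\big(\eta+\max\{\nu,\hat\nu\}\big)+\beta\,\varepsilon(\delta/2)+\beta\rho(2K).
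$$

**Proof** Let $f_h\triangleq-nL(h,\cdot)/b(h)$ on $\mathcal A$, with $f_h\triangleq0$ if $b(h)=0$. Then $f_h\in\mathcal F$. Put $a_h\triangleq\mathbb E_\mu L(h,\cdot)$. Separating the good examples from the bad ones,

$$
\begin{aligned}
\overline L(h)-\hat L(h,\hat{\mathbf Z})
&=\big(\overline L(h)-a_h\big)+\frac1m\sum_{l:\,\mathbf Z^{(l)}\in\mathcal B}\big(a_h-L(h,\mathbf Z^{(l)})\big)+b(h)S(f_h)\\
&\le\nu\big(\sup L(h,\cdot)-a_h\big)+\hat\nu\big(a_h-\inf L(h,\cdot)\big)+b(h)S(f_h)\\
&\le\alpha\max\{\nu,\hat\nu\}+b(h)S(f_h).
\end{aligned} \tag{6}
$$

Let $T_h\triangleq\inf\{t\ge0:S(f_h-g)\le\rho(t)\}$. Equation 5 gives $\Pr\{T_h>t\}\le e^{-t}$, so $\mathbb E\,e^{T_h/2}\le2$. By Tonelli's theorem, Markov's inequality and Definition 3, with probability at least $1-\delta$ we have both

$$
\mathbb E_{h\sim\mathbb P}\,e^{T_h/2}\le\frac4\delta\qquad\text{and}\qquad S(g)\le\varepsilon(\delta/2).
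$$

This event does not depend on $(\beta,\eta,\mathbb Q)$. On it, change of measure gives $\mathbb E_{h\sim\mathbb Q}T_h\le2K$ for every $\mathbb Q$.

If $b(h)\le\beta$ and $T_h<\infty$, then

$$
b(h)S(f_h)=b(h)\big(S(f_h-g)+S(g)\big)\le\beta\big(\rho(T_h)+\varepsilon(\delta/2)\big).
$$

The remaining hypotheses have posterior mass at most $\eta$, and each has generalization error at most $\alpha$. Average over $h\sim\mathbb Q$, and use $\mathbb E_{\mathbb Q}\,\rho(T_h)\le\rho(2K)$, which follows from Jensen's inequality. ∎

### 5.1 Variance-Based Bounds

Combining Lemma 1 with Proposition 1 gives our main result.

**Theorem 1.** *Fix $m,n\ge1$, $\delta\in(0,1)$, any distribution $\mathbb D$ on $\mathcal Z^n$, a set of bad inputs $\mathcal B$, a prior $\mathbb P$ and an $\alpha$-uniformly range-bounded loss. With probability at least $1-\delta$, for all $\beta\ge0$, $\eta\in[0,1]$ and $(\beta/n,\mathcal B,\eta)$-locally stable $\mathbb Q$,*

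$$
\begin{aligned}
\overline L(\mathbb Q)\le{}&\hat L(\mathbb Q,\hat{\mathbf Z})+\alpha\big(\eta+\max\{\nu,\hat\nu\}\big)+\beta\,\varepsilon(\delta/2)\\
&+2\beta\min\left\{\kappa\left(1+\frac58\sqrt{\frac Km}\right),\ \gamma\right\}\sqrt{\frac K{mn}} .
\end{aligned} \tag{7}
$$

*In particular, in terms of the variance coefficient alone,*

$$
\overline L(\mathbb Q)\le\hat L(\mathbb Q,\hat{\mathbf Z})+\alpha\big(\eta+\max\{\nu,\hat\nu\}\big)+\frac{\beta\kappa}{\sqrt{mn}}\left(2\sqrt K+\frac{5K}{4\sqrt m}+\frac1{\sqrt{2\delta}}\right). \tag{8}
$$

When $K\le m$, the complexity term has the same form as in Equation 1, with $\kappa$ in place of $\|\boldsymbol\Gamma\|_\infty$. For one example and fixed $\beta$ and $\delta$, the last term of Equation 8 tends to zero whenever $K=\mathrm o(\sqrt n/\kappa)$. The polynomial dependence on $1/\delta$ does not multiply the KL divergence. By Equation 7, it improves whenever a better tail bound is available for a single stable function.

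Nothing is lost when the data does mix.

**Corollary 1.** *With probability at least $1-\delta-m\nu$, for all $(\beta,\eta,\mathbb Q)$ as above,*

$$
\overline L(\mathbb Q)\le\hat L(\mathbb Q,\hat{\mathbf Z})+\alpha(\eta+\nu)+(1+2\sqrt2)\,\beta\gamma\sqrt{\frac K{2mn}} .
$$

This follows from Equations 4 and 7, because $\hat\nu=0$ with probability at least $1-m\nu$. It implies Equation 1, since $1+2\sqrt2<4$ and $\gamma\le\|\boldsymbol\Gamma\|_\infty$.

**Proof (Theorem 1)** Take $g$ from Proposition 1, and let $c\triangleq5\sigma_2/4$. By Equation 3, for $f\in\mathcal F$ and $0<\tau<1/c$,

$$
\ln\mathbb E\,e^{\tau mnS(f-g)}\le\frac{2m\sigma_2^2\tau^2}{1-c\tau}. \tag{9}
$$

For $t\ge0$, we have

$$
\inf_{0<\tau<1/c}\left(\frac t\tau+\frac{2m\sigma_2^2\tau}{1-c\tau}\right)=\sigma_2\sqrt{8mt}+ct. \tag{10}
$$

Since $\sigma_2=\kappa\sqrt n/2$, the Chernoff bound shows that Equation 5 holds with

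$$
\rho_1(t)\triangleq\kappa\sqrt{\frac{2t}{mn}}+\frac{5\kappa t}{8m\sqrt n}.
$$

Moreover, $(f-g)/2\in\mathcal F$. By Equations 2 and 3, Equation 5 therefore also holds with $\rho_2(t)\triangleq\gamma\sqrt{2t/(mn)}$.

It follows that Equation 5 holds with $\rho\triangleq\min\{\rho_1,\rho_2\}$, which is continuous, concave and nondecreasing. Lemma 1 now gives Equation 7, and Equation 4 gives Equation 8. ∎

### 5.2 Moments of Any Order

Between a variance bound and a Gaussian tail there is a whole scale of assumptions, and each can be used directly.

**Theorem 2.** *In the setting of Theorem 1, with probability at least $1-\delta$, for all $(\beta,\eta,\mathbb Q)$ as above and all integers $p\ge1$,*

$$
\overline L(\mathbb Q)\le\hat L(\mathbb Q,\hat{\mathbf Z})+\alpha\big(\eta+\max\{\nu,\hat\nu\}\big)+\beta\,\varepsilon(\delta/2)+\frac{88\,\beta\sigma_p}{n}\left(1+\frac K{pm}\right).
$$

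Appendix B.1 contains the proof. Markov's inequality gives $\varepsilon(\delta/2)\le\sigma_1/(n\delta)$, so even the first absolute moment yields a bound for one example. If $K>m$ and $\sigma_p=\mathrm O(\sqrt{np})$ for the single value $p=\lceil K/m\rceil$, then the complexity term is $\mathrm O\big(\beta\sqrt{K/(mn)}\big)$. Moments of higher order are not needed for that rate.

### 5.3 Optimality

Here we take $\mathcal B=\emptyset$ unless stated otherwise. Call a loss *normalized* if it has values in $[0,1]$ and $b(h)\le1$ for all $h$.

Some term of the form $\varepsilon(\delta)$ is unavoidable for every distribution. Indeed, each $f\in\mathcal F$ defines a normalized loss, $(\sup f-f)/n$, whose generalization error is exactly $S(f)$. The Chebyshev estimate in Equation 4 can also be tight. Take $m=1$ and $\delta\le1/4$, and put masses $2\delta$ and $1-2\delta$ on two points at distance $k$. Then $\sigma_2^2=2\delta(1-2\delta)k^2$ and

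$$
\varepsilon(\delta)\ge\frac{(1-2\delta)k}{n}\ge\frac{\kappa}{4\sqrt{n\delta}}.
$$

Next, for any distribution and $m=1$, choose $f\in\mathcal F$ with variance at least $\sigma_2^2/2$. Since $S(f)$ is centered and $|S(f)|\le1$,

$$
\mathbb E\,S(f)_+\ge\tfrac12\,\mathbb E\,S(f)^2\ge\frac{\kappa^2}{16n}.
$$

Thus, unless $\kappa=\mathrm o(\sqrt n)$, even a fixed hypothesis can fail to generalize from one example. If $\kappa=\mathrm o(\sqrt n)$, Theorem 1 gives generalization uniformly over posteriors of bounded KL divergence. The condition is therefore necessary and sufficient.

The complexity term is also sharp, including the part that is linear in $K$.

**Theorem 3.** *Fix $m\ge1$, $n\ge4$, $N\ge2$ and $\kappa_0\in[2,\sqrt n]$, and let $r\triangleq(\ln N)/m$. Let $R$ be the supremum of*

$$
\mathbb E\max_{h\in\mathcal H}\big(\overline L(h)-\hat L(h,\hat{\mathbf Z})\big)
$$

*over all domains, distributions with $\kappa\le\kappa_0$, classes of $N$ hypotheses and normalized losses. There are absolute constants $c_1,c_2>0$ such that*

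$$
c_1\min\left\{1,\frac{\kappa_0}{\sqrt n}(\sqrt r+r)\right\}\le R\le c_2\min\left\{1,\frac{\kappa_0}{\sqrt n}(\sqrt r+r)\right\}.
$$

The lower bound uses decision stumps with the Hamming loss. The same construction shows that Theorem 1 cannot be recovered from a better dependency matrix or a better choice of bad inputs.

**Corollary 2.** *For every $n\ge4$, there is a distribution with $\kappa\le2$ (for $\mathcal B=\emptyset$) on which every choice of bad set has $\nu\ge1/96$ or $\gamma\ge n^{1/4}/48$.*

On this distribution, take $m=1$, a normalized loss, fixed $\delta$ and bounded $K$. Any bound of order $\nu+\gamma\sqrt{K/n}$ is then $\Omega(n^{-1/4})$, whereas Theorem 1 gives $\mathrm O(n^{-1/2})$. Appendices B.2 and B.3 prove these two results.

## 6. Example Applications

We apply Theorem 1 first to a standard hypothesis class, and then to a standard data distribution that lacks Gaussian concentration.

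### 6.1 Max-Margin Learning

Consider the templated pairwise Markov networks of London et al. (2016, Example 1). The graph has maximum degree $\Delta_G$, and $|G|$ is its total number of nodes and edges. The observations and the weights $\mathbf w\in\mathbb R^d$ lie in Euclidean unit balls. Their Section 6.1 and Appendix C.3 provide a ramp loss, a prior and posteriors $\mathbb Q_h$ with the following properties, none of which involves the data distribution:

- The ramp loss has values in $[0,1]$ and lies between the Hamming loss, $L_{\mathrm H}$, and the structured hinge loss, $L_{\mathrm h}$.
- The ramp loss has $b(h)\le2\Delta_G+5$ for all $h$.
- $D_{\mathrm{KL}}(\mathbb Q_h\|\mathbb P)\le d\ln(2m|G|)$.
- On the support of $\mathbb Q_h$, the ramp loss is everywhere within $2/(mn)$ of that of $h$.

Applying Equation 8 to $\mathbb Q_h$, and then the last property to both the expected and the empirical loss, gives the following.

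**Example 1.** Let $K_0\triangleq d\ln(2m|G|)+\ln(4/\delta)$. For any distribution, with probability at least $1-\delta$, every network $h$ in this class satisfies

$$
\overline L_{\mathrm H}(h)\le\hat L_{\mathrm h}(h,\hat{\mathbf Z})+\frac4{mn}+\frac{(2\Delta_G+5)\,\kappa}{\sqrt{mn}}\left(2\sqrt{K_0}+\frac{5K_0}{4\sqrt m}+\frac1{\sqrt{2\delta}}\right).
$$

### 6.2 Strongly Interacting Labels

**Example 2.** Draw spins from the infinite-volume plus state of the zero-field, nearest-neighbor ferromagnetic Ising model on $\mathbb Z^k$, $k\ge2$. Let the labels be the spins in a cube of $n$ sites, and generate the observations as in Proposition 3(b).

The labels are associated (Fortuin et al., 1971). At every noncritical temperature, their covariances decay exponentially with distance (Duminil-Copin et al., 2020, and the earlier results cited there). Hence $\kappa=\mathrm O(1)$. For fixed $d$ and $\delta$, Example 1 gives the rate $\mathrm O(n^{-1/2}\ln n)$ from one example, at every noncritical temperature.

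Below the critical temperature, Gaussian concentration fails (see Chazottes et al., 2026, Theorem 4.1). A standard argument quantifies the failure. Changing the boundary condition alters the energy in the cube by $\mathrm O(n^{1-1/k})$. The laws of the labels under the minus and plus states therefore have KL divergence $D=\mathrm O(n^{1-1/k})$. The means of the stable function $\frac12\sum_iY_i$ under these laws differ by $\Omega(n)$. By Equation 2 and change of measure, they differ by at most $\gamma\sqrt{nD/2}$. Thus $\gamma=\Omega(n^{1/(2k)})$.

On a planar grid with $\mathcal B=\emptyset$, the earlier bounds are consequently no better than $n^{-1/4}$.

## 7. Discussion

We have shown that generalization with stable losses requires only a variance bound. Mixing conditions remain useful: they improve the confidence term, and they can reduce $K/m$ to $\sqrt{K/m}$ when $K>m$. Section 5.3 shows that variance alone cannot provide either improvement.

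The results have limitations. The coefficient $\kappa$ is a supremum over all stable functions, so knowing the variances of the losses in $\mathcal H$ does not suffice for our argument. It must be bounded from knowledge of the distribution, as in Proposition 3. We have not optimized the constants, and the bounds do not tighten when the empirical loss is small. Finally, the lower bound in Theorem 3 uses one observed feature per hypothesis at each node. We do not know whether the linear term is needed over the same range of $K$ when the alphabet has fixed size.

## Appendix A. Proofs from Section 4

In Appendices A.1 to A.3, expectations and norms are taken under $\mu$.

### A.1 Maximal Elements

**Lemma 2.** *Let $\mathcal G$ be a uniformly bounded set of functions that contains $0$ and is closed under increasing limits. Let $J:\mathcal G\to\mathbb R$ be bounded and continuous along increasing sequences, with $J(0)=0$. Then some $g\in\mathcal G$ satisfies $J(g)\ge0$ and $J(g')\le J(g)$ for all $g'\in\mathcal G$ with $g'\ge g$.*

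**Proof** Let $g_0\triangleq0$. Given $g_k$, let $s_k\triangleq\sup\{J(g'):g'\in\mathcal G,\ g'\ge g_k\}$. Choose $g_{k+1}\ge g_k$ in $\mathcal G$ with $J(g_{k+1})\ge\max\{J(g_k),s_k-2^{-k}\}$. The limit $g$ belongs to $\mathcal G$, and $J(g)\ge J(g_k)\ge0$ for all $k$. If $g'\in\mathcal G$ and $g'\ge g$, then $J(g')\le s_k\le J(g)+2^{-k}$ for all $k$. ∎

### A.2 Proof of Proposition 1

Write $\sigma\triangleq\sigma_2$ and $c\triangleq5\sigma/4$. If $\sigma=0$, take $g=0$. Otherwise, define

$$
\mathcal G\triangleq\{g\in\mathcal F:g\ge0,\ \mathbb Eg\le3\sigma/2\},\qquad J(g)\triangleq\mathbb Eg^2-2c\,\mathbb Eg .
$$

Members of $\mathcal G$ are bounded by $n+3\sigma/2$, so Lemma 2 applies. Let $g$ be the function it provides.

We first show that $g$ lies well inside the constraint. With $x\triangleq\mathbb Eg$, the bound $\operatorname{Var}g\le\sigma^2$ gives

$$
0\le J(g)\le\sigma^2+x^2-\tfrac52\sigma x=(x-\sigma/2)(x-2\sigma).
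$$

Since $x<2\sigma$, it follows that $\mathbb Eg\le\sigma/2$.

Now fix $f\in\mathcal F$. The variable $U$ is centered and $\|U\|_2\le2\sigma$. For $t\ge0$, let $W_t\triangleq(U-t)_+$. Then $\mathbb EW_t\le\frac12\mathbb E|U|\le\sigma$, so

$$
g+W_t=\max\{g,\ f-\mathbb E[f-g]-t\}
$$

is a nonnegative stable function with mean at most $3\sigma/2$. It therefore belongs to $\mathcal G$, and the maximality of $g$ gives

$$
0\ge J(g+W_t)-J(g)=\mathbb EW_t^2+2\,\mathbb E[gW_t]-2c\,\mathbb EW_t .
$$

Because $gW_t\ge0$, we obtain

$$
\mathbb EW_t^2\le2c\,\mathbb EW_t\qquad\text{for all }t\ge0. \tag{11}
$$

For $w\ge0$ and an integer $k\ge2$,

$$
\int_0^wt^{k-2}(w-t)\,\mathrm dt=\frac{w^k}{k(k-1)},\qquad\int_0^wt^{k-2}(w-t)^2\,\mathrm dt=\frac{2w^{k+1}}{(k+1)k(k-1)}.
$$

Multiplying Equation 11 by $t^{k-2}$ and integrating over $t\ge0$ thus gives $\mathbb EU_+^{k+1}\le(k+1)c\,\mathbb EU_+^k$. By induction,

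$$
\mathbb EU_+^k\le\frac{k!}2\,c^{k-2}\,\mathbb EU^2\qquad(k\ge2).
$$

Finally, $e^y\le1+y+y^2/2+\sum_{k\ge3}y_+^k/k!$ for all real $y$. For $0\le\tau<1/c$, this yields

$$
\mathbb Ee^{\tau U}\le1+\frac{\tau^2\,\mathbb EU^2}2\sum_{j\ge0}(c\tau)^j\le1+\frac{2\sigma^2\tau^2}{1-c\tau}\le\exp\left(\frac{2\sigma^2\tau^2}{1-c\tau}\right).\qquad∎
$$

### A.3 Proof of Proposition 2

Let $\mathcal G\triangleq\{g\in\mathcal F:g\ge0,\ \mu\{g>0\}\le1/2\}$. Each $g\in\mathcal G$ vanishes somewhere, so it is bounded by $n$. It also satisfies

$$
\sigma_1\ge\mathbb E|g-\mathbb Eg|=2\,\mathbb E(\mathbb Eg-g)_+\ge2\mu\{g=0\}\,\mathbb Eg\ge\mathbb Eg, \tag{12}
$$

and hence $\|g\|_p\le\sigma_p+\sigma_1\le2\sigma_p$.

For each integer $p\ge1$, apply Lemma 2 to

$$
J_p(g)\triangleq\mathbb Eg^p-(8\sigma_p)^p\,\mu\{g>0\},
$$

which is continuous along increasing sequences. Call the resulting function $g_p$. Since $J_p(g_p)\ge0$, we have $\mu\{g_p>0\}\le4^{-p}$. Let $g\triangleq\sup_pg_p$. Then $\mu\{g>0\}\le1/3$, so $g\in\mathcal G$, and Equation 12 gives $\mathbb Eg\le\sigma_1$.

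Fix $p$ and $f\in\mathcal F$. We may assume that $\mathbb Ef=0$. For $t\ge2\sigma_1$, let $W_t\triangleq(f-g_p-t)_+$. Since $\mathbb Ef_+\le\sigma_1/2$, Markov's inequality gives $\mu\{W_t>0\}\le1/4$. Thus $g_p+W_t=\max\{g_p,f-t\}$ belongs to $\mathcal G$. Using the maximality of $g_p$, the inequality $(g_p+W_t)^p\ge g_p^p+W_t^p$ and a union bound, we obtain

$$
\mathbb EW_t^p\le(8\sigma_p)^p\,\mu\{W_t>0\}.
$$

Let $s\triangleq22\sigma_p\ge8e\sigma_p$. Markov's inequality gives

$$
\mu\{W_{t+s}>0\}=\mu\{W_t>s\}\le e^{-p}\mu\{W_t>0\}.
$$

By iteration, $W\triangleq W_{2\sigma_1}$ satisfies $\mu\{W>s+x\}\le e^{-px/s}$ for all $x\ge0$. For $\tau\triangleq p/(2s)=p/(44\sigma_p)$, this implies $\mathbb Ee^{\tau W}\le2e^{\tau s}$.

Finally, $U=f-g+\mathbb Eg\le f-g_p+\sigma_1\le W+3\sigma_p$. Therefore

$$
\mathbb Ee^{\tau U}\le2e^{25p/44}\le e^{2p}.\qquad∎
$$

### A.4 Proof of Proposition 3

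We use two standard facts about a function of independent variables (Boucheron et al., 2013, Theorem 3.1 and Corollary 3.2). First, its variance is at most half the sum of the expected squared changes caused by resampling each variable. Second, if changing the $i$th variable alters its value by at most $c_i$, its variance is at most $\frac14\sum_ic_i^2$. Fix $f\in\mathcal F$.

(a) Apply the first fact, with $|f(\mathbf Z)-f(\mathbf Z^{[j]})|\le D_{\mathrm H}(\mathbf Z,\mathbf Z^{[j]})$.

(b) Let $V\triangleq\frac12\sum_iY_i$. This is a stable function with variance $n\chi/4$, which proves the lower bound.

For the upper bound, let $F(\mathbf y)\triangleq\mathbb E[f(\mathbf Z)\mid\mathbf Y=\mathbf y]$. Flipping one label changes $F$ by at most 1, since the other observations can be coupled identically. Both $V+F$ and $V-F$ are therefore nondecreasing, and

$$
0\le\operatorname{Cov}(V+F,V-F)=\operatorname{Var}V-\operatorname{Var}F.
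$$

The second fact gives $\operatorname{Var}(f\mid\mathbf Y)\le n/4$. Hence $\operatorname{Var}f\le n(1+\chi)/4$.

(c) Each clique meets at most one component of the disagreement set. Exchanging $\mathbf Z$ and $\mathbf Z'$ on a component therefore preserves both $\mathbb D(\mathbf Z)\mathbb D(\mathbf Z')$ and the disagreement set. Consequently, exchanging on each component independently with probability $1/2$ preserves the law of the pair.

Condition on the pair before the exchanges. The two resulting values of $f$ have the same distribution, and each has variance at most $\frac14\sum_C|C|^2$ by the second fact. Their expected squared difference is thus at most $\sum_C|C|^2$. Averaging gives $2\operatorname{Var}f\le\mathbb E\sum_C|C|^2$. ∎

## Appendix B. Proofs from Section 5

### B.1 Proof of Theorem 2

If $\sigma_1=0$, apply Lemma 1 with $g=0$ and $\rho=0$. Otherwise, take $g$ from Proposition 2. By Equation 3 and Markov's inequality, for each $p$, Equation 5 holds with

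$$
\rho_p(t)\triangleq\frac{44\sigma_p}{n}\left(2+\frac t{pm}\right).
$$

Tail probabilities are right-continuous, so Equation 5 also holds with $\rho\triangleq\inf_p\rho_p$. As an infimum of nonnegative, nondecreasing affine functions, $\rho$ is concave, nondecreasing and continuous on $[0,\infty)$. Lemma 1 completes the proof. ∎

### B.2 Proof of Theorem 3

*Upper bound.* Clearly $R\le1$. The generalization error of $h$ is $S(f_h)$, where now $f_h\triangleq-nL(h,\cdot)\in\mathcal F$. Take $g$ from Proposition 1. Since $\mathbb ES(g)=0$, Jensen's inequality gives

$$
\mathbb E\max_hS(f_h)=\mathbb E\max_hS(f_h-g)\le\frac1{\tau mn}\ln\sum_h\mathbb Ee^{\tau mnS(f_h-g)}.
$$

By Equations 9 and 10 with $t=\ln N$, the left side is at most $\frac{\kappa}{\sqrt n}\big(\sqrt{2r}+\frac58r\big)$.

*The distribution.* Let $a\triangleq\kappa_0/(2\sqrt n)\le1/2$. For each example, draw a latent vector $\boldsymbol\xi\in\mathbb R^N$ whose coordinates are independent with density $\frac12e^{-|x|}$. Independently, draw uniform signs $Y_i$ and standard Gaussian vectors $\zeta_i\in\mathbb R^N$, and set

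$$
X_i\triangleq Y_i(a\boldsymbol\xi+\zeta_i),\qquad i=1,\dots,n.
$$

Given $\boldsymbol\xi$, the $Z_i$ are independent, so $\operatorname{Var}(f\mid\boldsymbol\xi)\le n/4$ for every $f\in\mathcal F$. The laws of $Z_i$ given $\boldsymbol\xi$ and given $\boldsymbol\xi'$ are within total variation distance $a\|\boldsymbol\xi-\boldsymbol\xi'\|_2/\sqrt{2\pi}$. Coupling the nodes separately shows that $\mathbb E[f\mid\boldsymbol\xi]$ is $(na/\sqrt{2\pi})$-Lipschitz in the Euclidean norm.

By the Poincaré inequality for the product exponential measure (Bobkov and Ledoux, 1997), a $\lambda$-Lipschitz function of $\boldsymbol\xi$ has variance at most $4\lambda^2$. Hence $\sigma_2^2\le n/4+2n^2a^2/\pi$. Since $\kappa_0\ge2$,

$$
\kappa^2\le1+2\kappa_0^2/\pi\le\kappa_0^2 .
$$

*The hypotheses.* Let $h_j$ label node $i$ with the sign of the $j$th coordinate of $X_i$. The loss is the fraction of mislabeled nodes, which is normalized. By symmetry, each $h_j$ has risk $1/2$.

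Let $\psi\triangleq\Phi-\frac12$, where $\Phi$ is the standard normal distribution function. Given the latent vectors, the expected generalization error of $h_j$ is

$$
V_j\triangleq\frac1m\sum_{l=1}^m\psi\big(a\xi_j^{(l)}\big).
$$

Jensen's inequality gives $R\ge\mathbb E\max_jV_j$. The function $\psi$ is odd. It is concave on $[0,\infty)$ with $\psi(1)>1/3$, so $\psi(x)\ge\frac13\min\{x,1\}$ for $x\ge0$.

We use the following observation. If $A_1,\dots,A_N$ are bounded, symmetric and i.i.d., with $N\ge2$, then for $x\ge0$,

$$
\Pr\{A_1\ge x\}\ge1/N\quad\Longrightarrow\quad\mathbb E\max_jA_j\ge x/4. \tag{13}
$$

To see this, fix $s\ge0$ and let $q\triangleq\Pr\{A_1>s\}\le1/2$. Then

$$
\Pr\{\max_jA_j<-s\}=q^N\le q/2\le\tfrac12\Pr\{\max_jA_j>s\}.
$$

Integrating over $s$ gives $\mathbb E\max_jA_j\ge\frac12\mathbb E(\max_jA_j)_+\ge\frac12(1-e^{-1})x\ge x/4$.

*The case $r\ge2$.* Each $\xi_j^{(l)}$ is at least $r/2$ with probability $\frac12e^{-r/2}\ge e^{-r}$. For fixed $j$, this happens for all $l$ with probability at least $e^{-rm}=1/N$. By Equation 13,

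$$
\mathbb E\max_jV_j\ge\tfrac1{12}\min\{1,ar/2\}. \tag{14}
$$

*The case $r<2$.* Let $k\triangleq\min\{m,\lfloor\log_2N\rfloor\}$, so that $k\ge\frac12\ln N$. Split the $m$ examples into $k$ blocks, each of size at least $m/(2k)$. Let $B_{ju}$ be the sum of $\psi(a\xi_j^{(l)})$ over block $u$.

A sum of $s$ independent uniform signs has mean absolute value at least $\sqrt{s/2}$ (Szarek, 1976). Also, $\mathbb E|\psi(a\xi_j^{(l)})|\ge a/(3e)$. Conditioning on the signs of the summands and applying Jensen's inequality, we obtain

$$
\mathbb E|B_{ju}|\ge\frac a{3e}\sqrt{\frac m{4k}} .
$$

The $B_{ju}$ are independent, symmetric and almost surely nonzero. Given all of their signs, the conditional mean of $V_j$ is therefore

$$
A_j\triangleq\frac1m\sum_{u=1}^k\operatorname{sgn}(B_{ju})\,\mathbb E|B_{ju}|.
$$

With probability $2^{-k}\ge1/N$, all $k$ signs are positive, in which case $A_j\ge\frac a{6e}\sqrt{k/m}$. Jensen's inequality and Equation 13 give

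$$
\mathbb E\max_jV_j\ge\mathbb E\max_jA_j\ge\frac a{24e}\sqrt{r/2}.
$$

In the first case $\sqrt r+r\le2r$, and in the second $\sqrt r+r\le3\sqrt r$. Since $a=\kappa_0/(2\sqrt n)$, the lower bound follows. ∎

### B.3 Proof of Corollary 2

Use the construction above with $m=1$, $\kappa_0=2$ and $N=\lceil e^{\sqrt n}\rceil$. Then $a=n^{-1/2}$ and $2\le\sqrt n\le r\le2\sqrt n$. By Equation 14, the expected maximum generalization error is at least $1/24$.

Now fix any bad set, and define $S$ and $\gamma$ relative to it. By Equation 6, the generalization error of $h$ is at most $\nu+\hat\nu+S(-nL(h,\cdot))$. We have $\mathbb E\hat\nu=\nu$. Equations 2 and 3, with the same use of Jensen's inequality as in the upper bound of Appendix B.2, give

$$
\frac1{24}\le2\nu+\gamma\sqrt{\frac{\ln N}{2n}}\le2\nu+\gamma n^{-1/4}.
$$

One of the two terms on the right is therefore at least $1/48$. ∎
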